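\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Range of Controllable Feature Heterophily\\ in Graphon Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ma, Mateos and Ruiz proposed generating node features of prescribed heterophily by passing white noise through a Laplacian filter on a graphon random graph. We determine which levels this model can produce when heterophily is measured relative to feature variance. For Lipschitz graphons with heterogeneous degrees and mean degree of order $n^\beta$, we prove that: (i) every filter of order $o(\log n)$ leaves adjacent features asymptotically uncorrelated; (ii) new levels appear at explicit multiples of $\log n$, one for each nonzero eigenvalue of the graphon Laplacian outside the range of degrees; and (iii) for $\beta<1$, no filter of any order produces more. Part (iii) rests on a new theorem about random graphs. No Laplacian eigenvector with frequency in the range of degrees correlates with a given function of the latent positions, even when that function is an eigenfunction of the graphon at the same frequency. A degree-normalized generator avoids the obstruction with filters of bounded order.
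\end{abstract}

\section{Introduction}

Synthetic benchmarks for graph learning need a way to set how strongly the features of adjacent nodes agree. Wang, Ma, Mateos and Ruiz \cite{wang} sample a graph from a graphon and generate stationary features \cite{marques} with a polynomial $f$ of the Laplacian. They prove that the Dirichlet energy of the features converges to $\int\delta f(\delta)^2$, where $\delta$ is the degree function. Independent features with variances $f(\delta)^2$ have the same limit, so this leaves open whether the filter controls the agreement between neighbors or only the size of the features. We answer that question, allowing filters that depend on the graph and whose order grows with it.

We make two main contributions. First, we compute the limiting set of attainable heterophily levels as a function of the filter order (Theorem~\ref{thm:range}). It is determined by the isolated eigenvalues of the graphon Laplacian, each of which has a sharp order threshold. Second, we show that eigenvalues embedded in the range of degrees have no corresponding eigenvector in sparse samples (Theorem~\ref{thm:dissolve}). This is the difficult step, and it extends the first result to all functions of the Laplacian. In the dense model, if embedded eigenvalues exist, we cover orders up to $n/\log^{10}n$ and leave higher orders open.

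The closest earlier work is that of von Luxburg, Belkin and Bousquet \cite{luxburg}. For weighted kernel graphs, they identify the range of degrees as the essential spectrum and prove convergence of the eigenpairs outside it. Vizuete, Garin and Frasca \cite{vizuete} compare Laplacian eigenvalues with degrees in mean square. Ruiz, Chamon and Ribeiro \cite{ruiz} prove convergence of the Fourier transform for the adjacency matrix, whose limit is compact. Laplacian eigenvectors inside the range of degrees have been studied numerically and perturbatively \cite{hata}, and rigorously for Erd\H os--R\'enyi graphs \cite{huang}, where $\delta$ is constant. Results for a fixed matrix plus independent Wigner noise \cite{cipolloni} do not apply here, because the degrees depend on the edges and are integers, with spacing comparable to the broadening we must detect.

Several of our tools are classical. Chebyshev amplification of a random vector is familiar from the Lanczos method \cite{kw}. We also adapt the Birman--Schwinger bound \cite{reed}, the cavity recursion \cite{abou}, and Stein's method for concentration \cite{chatterjee}. The disappearance of embedded eigenvalues under perturbation is known in operator theory as Fermi's golden rule \cite{agmon}. In our setting the sampling of the edges supplies the perturbation.

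\section{Preliminaries}

\subsection{Graphs and graph signals}

Let $G$ be a simple graph on $n$ nodes with adjacency matrix $\bA$, degree vector $\mathbf d=(d_j)$ and degree matrix $\bD$. Its Laplacian $\bL=\bD-\bA$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1=\one/\sqrt n,v_2,\dots,v_n$, called \emph{modes}. Write $\cL_n=\bL/\Delta$, where $\Delta$ is the degree scale defined below.

\begin{definition}[Stationary features \cite{marques,wang}]
Let $X_0\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries. A filter of order at most $K$ is a real polynomial $f$ with $\deg f\le K$. It generates the features $X=f(\cL_n)X_0$.
\end{definition}

The coefficients are unrestricted and may depend on $G$. Order $n-1$ already gives every function of the Laplacian.

\subsection{Graphons}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Fix $\beta\in(0,1]$, and put $\rho=n^{\beta-1}$ and $\Delta=n\rho=n^\beta$. Draw independent uniform latent positions $u_1,\dots,u_n$, and join distinct nodes $j,l$ independently with probability $p_{jl}=\rho W(u_j,u_l)$. The dense case $\beta=1$ is the model of \cite{wang}. We call $\beta<1$ sparse.

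Let $\delta(x)=\int W(x,y)\,dy$ and $\bar\delta=\int\delta$. The graphon Laplacian acts on $L^2[0,1]$ by
\[
(\cL_W\phi)(x)=\delta(x)\phi(x)-\int_0^1W(x,y)\phi(y)\,dy .
\]
For continuous $W$, its essential spectrum is the range of degrees $[a,b]=\delta([0,1])$. The rest of its spectrum consists of isolated eigenvalues of finite multiplicity. Eigenvalues in $[a,b]$ are called \emph{embedded}.

\subsection{Feature heterophily}

The score in \cite{wang} is a multiple of $\Tr(X^\top\bL X)$, so it changes when $X$ is rescaled. We normalize it by the feature variance.

\begin{definition}[Relative feature heterophily]
With $\bQ=\bD-\mathbf d\mathbf d^\top/\one^\top\mathbf d$, let
\[
h(X)=\frac{\Tr(X^\top\bL X)}{\Tr(X^\top\bQ X)} .
\]
\end{definition}

This is the mean squared feature difference across an edge, divided by the same quantity for two nodes drawn independently in proportion to degree. Thus $h<1$ means homophily, $h>1$ means heterophily, and $h=1$ means no correlation. For scalar features, $1-h$ is Newman's assortativity \cite{newman}.

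Averaging numerator and denominator over $X_0$ gives
\begin{equation}\label{eq:hn}
h_n(f)=\frac{\sum_{k\ge2}f(\lambda_k/\Delta)^2\,\lambda_k}{\sum_{k\ge2}f(\lambda_k/\Delta)^2\,v_k^\top\bQ v_k}.
\end{equation}
Both traces are sums of $d$ independent, identically distributed, nonnegative Gaussian quadratic forms, so their relative variances are at most $2/d$. Hence $h(X)=h_n(f)+O_P(d^{-1/2})$ for every filter. The \emph{controllable range} is
\[
\mathcal H_n(K)=\{h_n(f):\deg f\le K\},
\]
where filters with zero denominator are omitted.

\section{Theoretical Results}

We work throughout under the following assumption. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$.

\begin{assumption}[Heterogeneous Lipschitz graphon]
$W$ is Lipschitz, $w\le W\le1-w$ for some $w>0$, and $\delta(u_1)$ has a bounded density.
\end{assumption}

\noindent\textbf{Frequencies and degrees.} A filter can single out a mode only by suppressing the others, so we first count the modes in short intervals.

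\begin{proposition}[Eigenvalue counts]\label{prop:count}
With overwhelming probability, for all real $E$,
\[
\big|\#\{k:\lambda_k\le E\}-\#\{j:d_j\le E\}\big|\le\rho^{-1}\log^9n .
\]
\end{proposition}

A unit interval in the range of degrees contains about $1/\rho$ degrees. The proposition therefore matches eigenvalues to degrees at polylogarithmic resolution. The Hoffman--Wielandt inequality used in \cite{vizuete} gives resolution $\sqrt\Delta$.

\medskip
\noindent\textbf{The controllable range as $n\to\infty$.} Let $\Lambda$ be the set of nonzero eigenvalues of $\cL_W$ outside $[a,b]$. For $\lambda\in\Lambda$ with a unit eigenfunction $\phi$, define
\begin{equation}\label{eq:levels}
\kappa_\lambda=\Big(2\arcosh\frac{|2\lambda-a-b|}{b-a}\Big)^{-1},
\qquad
h_\lambda=\frac{\lambda}{\int\delta\phi^2-(\int\delta\phi)^2/\bar\delta}.
\end{equation}
We use $h_\lambda$ only when $\lambda$ is simple. Put $\Lambda_\kappa=\{\lambda\in\Lambda:\kappa_\lambda<\kappa\}$.

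\begin{theorem}[Controllable range]\label{thm:range}
Let $K_n/\log n\to\kappa\in[0,\infty]$, with $\kappa\ne\kappa_\lambda$ for all $\lambda\in\Lambda$. If $\beta=1$ and $\kappa=\infty$, assume also one of the following: $\cL_W$ has no embedded eigenvalue; or $K_n\le n/\log^{10}n$ and neither $a$ nor $b$ is an eigenvalue. Then, in probability and in Hausdorff distance:
\begin{enumerate}
\item[(i)] $\mathcal H_n(K_n)\to\{1\}$ if and only if $\Lambda_\kappa$ is empty.
\item[(ii)] If the eigenvalues in $\Lambda_\kappa$ are simple, then
\[
\mathcal H_n(K_n)\longrightarrow\operatorname{conv}\big(\{1\}\cup\{h_\lambda:\lambda\in\Lambda_\kappa\}\big).
\]
Every interior level is attained in the limit by explicit filters that do not depend on the sampled graph.
\end{enumerate}
\end{theorem}

Taking $\kappa=0$ shows that the fixed filters of \cite{wang} always give $h\to1$ on these graphons. Homophily requires a nonzero eigenvalue below the smallest degree, and heterophily requires one above the largest. For sparse graphs the theorem has no restriction on the order or on embedded eigenvalues. This is due to the next result.

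\begin{theorem}[Embedded modes dissolve]\label{thm:dissolve}
Let $\beta<1$ and $C_1>0$, and let $x\in[-1,1]^n$ be any function of the latent positions. Then
\[
\max_v\frac{|v^\top x|}{\sqrt n}\longrightarrow0\quad\text{in probability},
\]
where $v$ ranges over all unit eigenvectors of $\bL$ with eigenvalue within $C_1\sqrt\Delta$ of $[a\Delta,b\Delta]$.
\end{theorem}

Convergence of $\cL_n$ to $\cL_W$ in operator norm cannot give this conclusion, since an embedded eigenfunction violates it for $\cL_W$ itself.

\begin{proof}[Proof outline of Theorems~\ref{thm:range} and~\ref{thm:dissolve}]
Only boundedly many modes have heterophily far from $1$, and they correspond to eigenfunctions of $\cL_W$. To outweigh the remaining modes, a filter must amplify one of them by a factor of order $\sqrt n$. Polynomial inequalities turn this into the thresholds $\kappa_\lambda$.

For Theorem~\ref{thm:dissolve}, we prove that the Stieltjes transform of the spectral measure of $x$ is bounded by the reciprocal of a local density of states. That density could in principle vanish, because the degrees are integers. We bound it from below using the neighbors whose degrees lie near the given frequency, which spread the effective degree of a node modulo $1$. Complete proofs are in the appendix.
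\end{proof}

\noindent\textbf{A generator with full range.} Let $\mathcal N_n=\bD^{-1/2}\bL\bD^{-1/2}$. Let $\nu_-\le1\le\nu_+$ be the extreme points of the spectrum of $\mathcal N_W=\delta^{-1/2}\cL_W\delta^{-1/2}$ on the orthogonal complement of $\sqrt\delta$.

\begin{proposition}[Degree normalization]\label{prop:repair}
With overwhelming probability, every nonconstant feature matrix has $h(X)\in[\nu_--o(1),\nu_++o(1)]$. For each $h_*\in(\nu_-,\nu_+)$ there are deterministic filters $f_n$ of bounded order such that $X=\bD^{-1/2}f_n(\mathcal N_n)X_0$ has $h(X)\to h_*$ in probability as $n,d\to\infty$.
\end{proposition}

Two examples illustrate the results. In both, $s=2x-1$ and $s'=2y-1$.

\begin{example}[Bilinear graphon]\normalfont
Let $W=\frac12+\alpha(s+s')+\gamma ss'$, with $\alpha>0$ and $2\alpha+|\gamma|<\frac12$. Then $\delta=\frac12+\alpha s$. An eigenfunction of mean zero must be proportional to $(\alpha+\gamma s)/(\delta-\lambda)$. For $\lambda\in[a,b]$ this function is constant or not square integrable, so there is no embedded eigenvalue. For $\lambda=\frac12-\alpha\coth\vartheta$, the mean vanishes and the eigenvalue equation holds exactly when
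\[
\coth\vartheta-1/\vartheta=\alpha/\gamma .
\]
This has a solution if and only if $|\gamma|>\alpha$. Control then begins at order $\log n/(2\log\coth(|\vartheta|/2))$. If $2\alpha^2<\gamma\le\alpha$, the feature $X_j=u_j$ is homophilous, yet no Laplacian filter of any order generates homophily.
\end{example}

\begin{example}[Two communities and a periphery]\normalfont
Let $\chi\ne0$ be odd and Lipschitz, and vanish for $|s|\le\frac12$. Take $W=\frac14+\alpha(|s|+|s'|)+\gamma\chi(s)\chi(s')$ with $\alpha>0$ small. Let $\lambda$ be the value of $\delta$ at $s=\frac14$, and choose $\gamma$ so that $\gamma\int\chi^2/(\delta-\lambda)\,dx=1$. Then $\chi/(\delta-\lambda)$ is a homophilous embedded eigenfunction that separates the two communities. By Theorem~\ref{thm:dissolve}, no mode of a sparse sample approximates it.
\end{example}

\section{Appendix}

Constants $c,C>0$ do not depend on $n$, which is taken large. We write $[t]=\min(1,\max(0,t))$.

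Order the nodes by latent position and identify $v\in\mathbb R^n$ with the step function having values $\sqrt n\,v_j$. Extend $\bD$ to $L^2[0,1]$ as a multiplication operator. Extend $\bA$ and $B_n=(\bQ-\bL)/\Delta$ by zero. Let $B$ be the Hilbert--Schmidt operator with kernel $W(x,y)-\delta(x)\delta(y)/\bar\delta$. The Chernoff, Dvoretzky--Kiefer--Wolfowitz and matrix Bernstein \cite{tropp} inequalities give, with overwhelming probability,
\begin{equation}\label{eq:norm}
\max_j|d_j/\Delta-\delta(u_j)|+\|\cL_n-\cL_W\|+\|B_n-B\|\le\eps_n:=C\Delta^{-1/2}\log n .
\end{equation}
So the eigenvalues of $\cL_n$ lie within $\eps_n$ of the spectrum of $\cL_W$, and the spectral projections near isolated eigenvalues converge in norm. Since $W\ge w$, the eigenvalue $0$ is simple and isolated. For unit $v\perp\one$,
\begin{equation}\label{eq:Q}
v^\top\bQ v=\min_t\sum_jd_j(v_j-t)^2\in[\min_jd_j,\max_jd_j].
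\end{equation}
In the same way, the denominator of $h_\lambda$ in \eqref{eq:levels} lies in $[a,b]$.

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{lemma}\label{lem:deg}
For each $C_1$ there is $c_0>0$ such that the following hold with overwhelming probability.
\begin{enumerate}
\item[(a)] For every $m$, at most $\rho^{-1}\log^3n$ nodes have degree $m$, and each node has at most $\log^3n$ neighbors of degree $m$.
\item[(b)] If $\beta<1$, every integer within $C_1\sqrt\Delta$ of $[a\Delta,b\Delta]$ is the degree of at least $c_0/\rho$ nodes. If $\beta=1$, every interval of length $\log^2n$ in $[(a+\eps_n)n,(b-\eps_n)n]$ contains the degrees of at least $c_0\log^2n$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the local limit theorem \cite{pitman}: the point probabilities of a sum of independent Bernoulli variables with variance $\sigma^2$ differ from the matching normal density by at most $C/\sigma^2$. Condition on the latent positions. Each count below holds with overwhelming probability by Chernoff's inequality.

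(a) By \eqref{eq:norm}, the nodes of degree $m$ lie in $J=\{l:|\delta(u_l)-m/\Delta|\le\eps_n\}$. The density bound gives $|J|\le Cn\eps_n$, and a given node $j$ has at most $C\Delta\eps_n$ neighbors in $J$. Given the edges inside $J\cup\{j\}$, the degrees in $J$ are independent, and each equals $m$ with probability at most $C/\sqrt\Delta$. The two counts thus have conditional means at most $C\rho^{-1}\log n$ and $C\log n$.

(b) The function $\bar d(x)=\rho\sum_lW(x,u_l)$ is $C\Delta$-Lipschitz and within $\rho\sqrt n\log n$ of $\Delta\delta(x)$. For each integer $m$ in question there is therefore an $x$ with $|\bar d(x)-m|\le C\sqrt\Delta$. For $\beta=1$ this uses the intermediate value theorem. The set $J=\{l:|u_l-x|\le\Delta^{-1/2}\}$ has size of order $n/\sqrt\Delta$, and its internal edges contribute $O(\sqrt\Delta)$ to each degree. Given these edges, the degrees in $J$ are independent. Each takes any specified value within $\log^2n$ of $m$ with probability at least $c/\sqrt\Delta$.
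\end{proof}

Let $z$ be a half-integer or have $\im z\ge1$. Put $T=|\bD-z|$, $U=(\bD-z)T^{-1}$ and $H=T^{-1/2}\bA T^{-1/2}$. Lemma~\ref{lem:deg}(a) gives
\[
\|H\|_F^2=\sum_j\frac1{|d_j-z|}\sum_l\frac{\bA_{jl}}{|d_l-z|}\le C\rho^{-1}\log^8n .
\]
Splitting the spectrum of $H$ gives real symmetric $H_1,H_2$ with
\begin{equation}\label{eq:BS}
\bL-z=T^{1/2}(U-H_1-H_2)T^{1/2},\qquad\|H_1\|\le\tfrac14,\qquad\operatorname{rank}H_2\le C\rho^{-1}\log^8n .
\end{equation}
For real $z$, the matrix $U$ is diagonal with entries $\pm1$, so $U-H_1$ has the inertia of $\bD-z$. Subtracting $H_2$ changes the eigenvalue counts by at most its rank. Sylvester's law of inertia gives the claim at half-integers, with error $C\rho^{-1}\log^8n$. Monotonicity and Lemma~\ref{lem:deg}(a) extend it to all $E$. \qed

\begin{lemma}\label{lem:tight}
On the same event, for all real $E$ and $\ell\ge1$, all but $\rho^{-1}\log^9n$ of the nodes with $|d_j-E|\le\ell$ satisfy $|((\bL-E-i\ell)^{-1})_{jj}|\ge1/(3\ell)$.
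\end{lemma}

\begin{proof}
Take $z=E+i\ell$. The diagonal entries of $(U-H_1)^{-1}$ have modulus at least $2/3$. If $H_2$ is omitted from \eqref{eq:BS}, the entries in question therefore have modulus at least $\sqrt2/(3\ell)$. Restoring $H_2$ changes the resolvent by at most $2\operatorname{rank}(H_2)/\ell$ in trace norm, and this bounds the total change of the diagonal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}

We use Theorem~\ref{thm:dissolve}, which is proved independently below. We also use three inequalities \cite{borwein} for a polynomial $P$ of degree at most $K$ with $|P|\le1$ on $[-1,1]$. On that interval, $|P'|\le K^2$ (Markov) and $|P'(t)|\le K/\sqrt{1-t^2}$ (Bernstein). Outside it, $|P(t)|\le e^{K\arcosh|t|}$ (Chebyshev).

\paragraph{Attainability.}
Let $\lambda\in\Lambda_\kappa$ and $\kappa_\lambda<\kappa'<\kappa$. Let $P_0$ be the Chebyshev polynomial of degree $\lfloor\kappa'\log n\rfloor$ for $[a-\tau,b+\tau]$, with supremum $1$ there. For small $\tau>0$ we have $|P_0(\lambda)|\ge n^{1/2+c}$. Put
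\[
P(x)=\frac{P_0(x)}{P_0(\lambda)}\prod_\mu\Big(\frac{x-\mu}{\lambda-\mu}\Big)^r ,
\]
where $\mu$ runs over the finitely many eigenvalues of $\cL_W$, other than $\lambda$, outside $[a-\tau/2,b+\tau/2]$. The polynomial $P_0$ is $n^{O(1)}$ on bounded sets. So for a large constant $r$, \eqref{eq:norm} gives $P=o(n^{-1/2})$ at all eigenvalues of $\cL_n$ except those converging to $\lambda$. At those, $P=1+O(\eps_n\log n)$.

The filter $f=1+\sqrt{tn}\,P$ has order at most $K_n$. Both $\Tr\bL$ and $\Tr\bQ$ equal $(\bar\delta+o(1))n\Delta$. For simple $\lambda$, \eqref{eq:hn} gives
\[
h_n(f)\longrightarrow\frac{\bar\delta+t\lambda}{\bar\delta+t\lambda/h_\lambda},
\]
which runs from $1$ to $h_\lambda$ as $t$ runs from $0$ to $\infty$. For a multiple eigenvalue, the terms containing $t$ are summed over an orthonormal basis of the eigenspace. The limit differs from $1$ for $t>0$, because $\lambda\notin[a,b]$ while each denominator in \eqref{eq:levels} lies in $[a,b]$.

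\paragraph{Embedded eigenfunctions for $\beta<1$.}
Let $\cL_W\phi=\lambda\phi$ with $\lambda\in[a,b]$, and put $\hat\phi_j=\phi(u_j)/\sqrt n$. Given $u_j$, the quantity $\sqrt n(\bL\hat\phi)_j$ is a sum of $n-1$ independent terms with mean $\rho\lambda\phi(u_j)$. Hence $\E\|(\bL-\Delta\lambda)\hat\phi\|^2\le C\Delta$. The modes with $|\lambda_k-\Delta\lambda|>C_1\sqrt\Delta$ therefore carry expected squared overlap at most $C/C_1^2$ with $\hat\phi$. For the other modes, approximate $\phi$ in $L^2$ by continuous functions and apply Theorem~\ref{thm:dissolve}. The same approximation shows that $\hat\phi\to\phi$ in $L^2$, in probability. Letting $C_1\to\infty$,
\begin{equation}\label{eq:noembed}
\max_k|\langle v_k,\phi\rangle|\to0\quad\text{in probability}.
\end{equation}
By the subsequence criterion for convergence in probability, we may assume that \eqref{eq:noembed} holds almost surely for a countable basis of embedded eigenfunctions, and hence for all of them.

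\paragraph{No other levels.}
Take any filters $f=f_n$ of order at most $K_n$, and put
\[
\omega_k=f(\lambda_k/\Delta)^2\Big/\sum_{l\ge2}f(\lambda_l/\Delta)^2 .
\]
By \eqref{eq:hn} and \eqref{eq:Q}, $h_n(f)$ is an average of the numbers $h(v_k)$, $k\ge2$, with weights at most $C\omega_k$. Fix $\eps>0$, and call such a mode \emph{active} if $|v_k^\top B_nv_k|\ge2\eps$. Inactive modes have $|h(v_k)-1|\le C\eps$. By \eqref{eq:norm}, at most $\|B\|_{\rm HS}^2/\eps^2$ modes are active.

Pass to a subsequence along which the number of active modes is constant, and each has $\lambda_k/\Delta\to\lambda$ and a weak limit $\phi$. Then $\cL_W\phi=\lambda\phi$ and $\int\phi=0$. Since $B$ is compact, $\phi\ne0$, so $\lambda$ is a nonzero eigenvalue. If $\lambda\in\Lambda_\kappa$ is simple, then $h(v_k)\to h_\lambda$. It remains to show that $\omega_k\to0$ whenever $\lambda\notin\Lambda_\kappa$. The theorem then follows on letting $\eps\to0$.

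\emph{Case 1: $\kappa<\infty$.} Normalize $\max_{[a,b]}|f|=1$. By Markov's inequality, $|f|\ge\frac12$ on a subinterval of length $c/\log^2n$. By Lemma~\ref{lem:deg}(b) and Proposition~\ref{prop:count}, it contains at least $cn/\log^2n$ eigenvalues of $\cL_n$. Chebyshev's inequality gives $f(\lambda_k/\Delta)^2\le n^{\kappa/\kappa_\lambda+o(1)}$, where $\kappa_\lambda=\infty$ for $\lambda\in[a,b]$. Since $\kappa<\kappa_\lambda$, we get $\omega_k\to0$.

\emph{Case 2: $\kappa=\infty$ and $\beta<1$.} Here $\lambda$ would be embedded, which contradicts \eqref{eq:noembed}.

\emph{Case 3: $\kappa=\infty$ and $\beta=1$.} By hypothesis, $\lambda\in(a,b)$ and $K=K_n\le n/\log^{10}n$. Fix $r>0$ with $[\lambda-2r,\lambda+2r]\subset(a,b)$. On $[-1,1]$, set $P(t)=f(\lambda_k/\Delta+rt)$ and $F(t)=(1-t^2)^KP(t)$. Chebyshev's inequality gives
\[
\max|P|\le4^K\max_{|t|\le1/2}|P|\le(16/3)^K\max|F| .
\]
So $|F|$ is maximal at a point with $1-t^2\ge3/16$. By Bernstein's inequality, $|P|\ge|F|\ge\frac12\max|F|\ge\frac12|P(0)|$ on an interval of length $c/K$. The corresponding frequencies include at least $cn/K$ eigenvalues of $\cL_n$, again by Lemma~\ref{lem:deg}(b) and Proposition~\ref{prop:count}. Thus $\omega_k\le CK/n\to0$. \qed

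\subsection{A lower bound on the density of states}

In this subsection and the next, $\beta<1$ and $z=E+i\eta$. Here $\eta\in(0,1]$ is fixed and $E$ lies within $(C_1+1)\sqrt\Delta$ of $[a\Delta,b\Delta]$. Unnumbered constants may depend on $\eta$, and all bounds are uniform in $E$. Write $X\lesssim Y$ for $X\le n^{o(1)}Y$. Set $m=\lfloor E\rfloor$ and $N=\lceil e^{\sqrt{\log n}}\rceil$, so that $N=n^{o(1)}$ exceeds every power of $\log n$. Define
\[
R=(\bL-z)^{-1},\quad\zeta_j=-\frac1{R_{jj}},\quad g_j=\frac{R_{jj}}{1+R_{jj}}=\frac1{1-\zeta_j},\quad S=\{j:|d_j-m|\le3N\}.
\]
By Schur's formula, $\im\zeta_j\ge\eta$. So $|g_j|\le1/\eta$, $\im g_j>0$, and $g_j$ is a Lipschitz function of $R_{jj}$.

\begin{lemma}\label{lem:dos}
For every $C_2\ge1$ there is $\eta\le1/C_2$ such that $\rho\sum_{j\in S}\im g_j>C_2\eta$ with probability at least $1-n^{-5}$.
\end{lemma}

\paragraph{Edge changes.}
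Put $o_{jl}=(1-\bA_{jl})p_{jl}/(1-p_{jl})$ and $o_{jj}=0$. A superscript $+$ denotes a quantity computed after adding the edge $jl$. Conditioning on everything except this edge gives, for any functional $Y$,
\begin{equation}\label{eq:add}
\E[\bA_{jl}Y]=\E[o_{jl}Y^+].
\end{equation}
Let $\Omega$ be the event that Lemma~\ref{lem:deg} holds with $C_1+2$, and that $|\sum_lo_{jl}-d_j|\le\sqrt\Delta\log n$ for all $j$. It has overwhelming probability. All our functionals are polynomially bounded, so its complement can be ignored in expectations. On $\Omega$, Proposition~\ref{prop:count} and Lemma~\ref{lem:deg}(a) give
\begin{equation}\label{eq:trace}
\sum_l|R_{ll}|+\|R\|_F^2\le C\sum_k|\lambda_k-z|^{-1}\lesssim1/\rho .
\end{equation}
Let $R^\circ=(\bL+e_je_j^\top-z)^{-1}$, so that $R^\circ_{jj}=g_j$ and $R^\circ_{jl}=(1-g_j)R_{jl}$. With $V=e_le_l^\top-e_je_l^\top-e_le_j^\top$, we have $R^+-R^\circ=-R^\circ VR^+$. The resolvent identity bounds $\|R^\circ e_l\|$ and $\|R^+e_l\|$ by $C\|Re_l\|$. Hence, in trace norm,
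\begin{equation}\label{eq:circ}
\|R^+-R^\circ\|_1\le C\|Re_l\| .
\end{equation}

Call a functional \emph{stable} if changing one edge changes it by $\lesssim\rho$. Call $\Phi$ a \emph{weight} if $1\le\Phi\le n^{20}$ and $\log\Phi$ is stable. If $Y$ is stable, $|Y|\le n^2$, and $\theta=n^{-o(1)}\le1$, then
\begin{equation}\label{eq:principle}
\E\Phi Y\le\theta\,\E\Phi\ \text{ for all weights }\Phi\quad\Longrightarrow\quad\mathbb P(Y>3\theta)\le n^{-10}.
\end{equation}
Indeed, the weight $\Phi=n^{20[Y/\theta-2]}$ gives $0\ge\E\Phi(Y-\theta)\ge2\theta n^{20}\,\mathbb P(Y>3\theta)-2n^2$.

A \emph{test function} is a nonnegative function $F$ on $\{\im x\ge\eta\}$ that is bounded and Lipschitz uniformly in $n$, and constant for $|x|\ge2N$. For $|r|\le2N^2$, the quantity $F(\zeta_j+r)$ is an $n^{o(1)}$-Lipschitz function of $R_{jj}$. Define measures $\pi_r$ by
\[
\pi_r(F)=\rho\sum_{j:\,d_j=m+r}F(\zeta_j+r),\qquad\pi=\pi_0 .
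\]
One edge changes two degrees, and changes $R$ by at most $2/\eta$ in trace norm. So $\pi_r(F)$ is stable. On $\Omega$ we have $c_0\le\pi_r(1)\le\log^3n$.

\begin{proof}[Proof of Lemma~\ref{lem:dos}]
We apply \eqref{eq:principle} only $n^{o(1)}$ times, so the total failure probability is below $n^{-5}$.

\emph{Step 1: the measures $\pi_r$ agree.} Insert $1=\sum_l\bA_{jl}/d_j$ and use \eqref{eq:add}. For a weight $\Phi$ and $|r|\le N^2$,
\[
\E\Phi\pi_{r+1}(F)=\E\,\frac{\rho}{m+r+1}\sum_{j:\,d_j=m+r}\sum_lo_{jl}\,\Phi^+F(\zeta_j^++r+1).
\]
On $\Omega$, both $\Phi^+/\Phi$ and $\sum_lo_{jl}/(m+r+1)$ are $1+O(n^{-c})$. Since $-1/R^\circ_{jj}=\zeta_j-1$, \eqref{eq:circ} gives $|F(\zeta_j^++r+1)-F(\zeta_j+r)|\lesssim\|Re_l\|$. By \eqref{eq:trace}, the average of this bound over $l$ is $\lesssim\Delta^{-1/2}$. Thus $|\E\Phi(\pi_{r+1}(F)-\pi_r(F))|\le n^{-c}\E\Phi$. Applying \eqref{eq:principle} with both signs and $\theta=N^{-5}$ gives
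\begin{equation}\label{eq:period}
|\pi_r(F)-\pi(F)|\le N^{-2}\qquad(|r|\le N^2).
\end{equation}

Take $\ell=N^{1/3}$ in Lemma~\ref{lem:tight}. The function $z\mapsto\zeta_j$ preserves the upper half-plane, so the Schwarz--Pick lemma gives $|\zeta_j(E+i\eta)|\le(\ell/\eta)|\zeta_j(E+i\ell)|$. Consequently
\[
\sum_{|r|\le\ell-1}\pi_r\{|x|>N/2\}\le\log^9n,
\]
and some term is $o(1)$. Now \eqref{eq:period} with $F=[|x|-N/2]$ shows that $\pi\{|x|>N\}=o(1)$.

Let $\psi\ge0$ be a fixed Lipschitz function. Apply \eqref{eq:period} to $[N+1-|x|]\,\psi(1/(1+r-x))$ for each $|r|\le3N$, and sum over $r$. This gives
\begin{equation}\label{eq:transfer}
\rho\sum_{l\in S}\psi(g_l)\ge\int_{|x|\le N}\ \sum_{r\in\mathbb Z,\ |r-\re x|\le N}\psi\Big(\frac1{r-x}\Big)\,\pi(dx)-o(1).
\end{equation}

\emph{Step 2: a fact about the circle.} Let $\alpha=w^2c_0/16$. There is $c_1>0$, depending only on $\alpha$, with the following property. For each $\eps\in(0,\frac14)$ there is $k_0$ such that, if probability measures $\mu_\pm$ on $\mathbb R/\mathbb Z$ satisfy $|\hat\mu_\pm(k)|\le e^{-\alpha k}$ for $1\le k\le k_0$, then $\mu_+*\mu_-$ gives mass at least $c_1\eps$ to every arc of length $2\eps$.

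To see this, suppose first that the bound holds for all $k$. Such measures have real-analytic densities, which form a compact set in the uniform norm. Each density has finitely many zeros, so the convolution of two is strictly positive. By compactness it is at least some $c_1>0$. If no finite $k_0$ worked, weak limits would give two such measures and an open arc of length $2\eps$ with mass at most $c_1\eps$, a contradiction.

\emph{Step 3: spreading modulo $1$.} Fix $\eps$ and the corresponding $k_0$. Let $\|t\|$ be the distance from $t$ to $\mathbb Z$, and let $t_\pm$ be its positive and negative parts. Define
\begin{gather*}
F(x)=\max\big\{[2-\|\re x\|/\eps],\,[|x|-N]\big\},\\
Z_k^\pm=\rho\sum_{l\in S}\big(1-\cos(2\pi k(\re g_l)_\pm)\big),\qquad Z=\min_{k\le k_0,\,\pm}\Big[\frac{8Z_k^\pm}{c_0k}-1\Big].
\end{gather*}
The functional $Z$ is stable. We claim that
\begin{equation}\label{eq:spread}
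\pi(F)\ge c_0c_1\eps Z-o(1).
\end{equation}

Fix $j$. The set $J=\{l\ne j:|d_l-\bA_{jl}-m|\le3N+1\}$ contains $S\setminus\{j\}$ and depends only on $G-j$. Delete the edges from $j$ to $J$ to get $G^0$, and resample them to get $\tilde G$. Then $\tilde G$ has the law of $G$. Condition on $G\in\Omega$ and on the latent positions. With overwhelming probability, each of the two operations changes at most $N\log^4n$ edges.

Let $I$ consist of $j$ and its resampled neighbors, and let $L_*$ be the Laplacian of the added star. On $I\times I$,
\[
\tilde R_{II}=(1+R^0_{II}L_*)^{-1}R^0_{II},\qquad\|(1+R^0_{II}L_*)^{-1}\|=\|1-\tilde R_{II}L_*\|\lesssim1 .
\]
The off-diagonal part of $R^0_{II}$ has expected squared Frobenius norm at most $(2\rho+\rho^2|J|)/\eta^2\lesssim\rho$. With probability $1-O(n^{-c})$, discarding it changes $\tilde R_{jj}$ by $O(n^{-c})$. By Schur's formula, the resulting value is $-1/\zeta^*$, where
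\[
\zeta^*=\zeta_j^0+\sum_{l\in I\setminus\{j\}}(g_l^0-1).
\]

Modulo $1$, $\re\zeta^*$ is a constant plus two independent sums, one over $\re g_l^0>0$ and one over $\re g_l^0<0$. We have $|1-p+pe^{it}|\le e^{-p(1-p)(1-\cos t)}$ and $p_{jl}(1-p_{jl})\ge w^2\rho$. Also $\sum_l|g_l^0-g_l|\lesssim1$. So the $k$th Fourier coefficients of the two sums are at most $\exp(-w^2Z_k^\pm+o(1))$. If $Z>0$, Step~2 applies. For $|d_j-m|\le N^2$ we conclude that
\[
\E\big[F(\tilde\zeta_j+\tilde d_j-m)\mid G,u\big]\ge c_1\eps Z-O(n^{-c}).
\]

Let $\chi(r)=N^{-2}(1-|r|/N^2)_+$ and $\bar\pi=\sum_r\chi(r)\pi_r$. Resampling changes a weight $\Phi$ by a factor $1+O(n^{-c})$, and changes $\chi(d_j-m)$ by at most $2N^{-3}\log^4n$. At most $3N^2\rho^{-1}\log^3n$ nodes have $|d_j-m|\le N^2$. Keeping only these nodes in the sum of nonnegative terms,
\[
\E\Phi\bar\pi(F)=\rho\sum_j\E\,\Phi(\tilde G)\chi(\tilde d_j-m)F(\tilde\zeta_j+\tilde d_j-m)\ge\E\,\Phi\,(c_0c_1\eps Z-N^{-1/2}).
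\]
Now \eqref{eq:principle} and \eqref{eq:period} prove \eqref{eq:spread}.

\emph{Step 4: conclusion.} The constants $c_0,c_1$ do not depend on $\eta$. Choose $\eps$ small in terms of $c_0,c_1,C_2$, and put $\eta=\eps^3/(4C_2)$. Suppose that $\rho\sum_{l\in S}\im g_l\le C_2\eta$.

For $\psi=|\im|$, the inner sum in \eqref{eq:transfer} is at least $\frac12\min(\im x,1)$. Hence $\pi\{\im x>\eps\}\le\eps^2$, and so $\pi\{|x|\le N,\ \im x\le1\}\ge c_0/2$. For such $x$, at least $k$ integers satisfy $\pm(r-\re x)\in[2k,3k]$. Each of them has $\pm\re\frac1{r-x}\in[\frac1{4k},\frac1{2k}]$, where the cosine in $Z_k^\pm$ is nonpositive. Thus \eqref{eq:transfer} gives $Z_k^\pm\ge c_0k/2-o(1)$, and $Z=1$.

By \eqref{eq:spread}, the set where $|x|\le N$, $\|\re x\|\le2\eps$ and $\im x\le\eps$ now has $\pi$-mass at least $c_0c_1\eps/2$. On this set, the nearest integer $r$ has $\im\frac1{r-x}\ge\eta/(5\eps^2)$. A final use of \eqref{eq:transfer} gives
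\[
\rho\sum_{l\in S}\im g_l\ge\frac{c_0c_1\eta}{10\eps}-o(1)>C_2\eta ,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dissolve}}

The eigenvectors in question are orthogonal to $\one$, so we may center $x$. If the centered vector has norm at most $\eps\sqrt n$, all normalized overlaps are at most $\eps$. It therefore suffices to treat a unit vector $q\perp\one$ with $\|q\|_\infty\le C/\sqrt n$, determined by the latent positions. Define
\begin{gather*}
\sigma_j=\Big(\sum_l\frac{q_l^2}{W(u_j,u_l)}\Big)^{-1}\in[w,1],\qquad c_{jl}=\frac{\sigma_jq_l}{W(u_j,u_l)},\\
\xi_j=\one\{|d_j-1-m|\le3N\}\sum_l\bA_{jl}c_{jl},\qquad\Pi=\rho\sum_{j\in S}\sigma_jg_j,\qquad M=q^\top Rq .
\end{gather*}
The coefficients are chosen so that
\begin{equation}\label{eq:coef}
p_{jl}c_{jl}=\rho\sigma_jq_l,\qquad\sum_lp_{jl}c_{jl}=0,\qquad\sum_lp_{jl}c_{jl}^2=\rho\sigma_j .
\end{equation}
For $l\ne j$ we have $o_{jl}-p_{jl}=-(\bA_{jl}-p_{jl})p_{jl}/(1-p_{jl})$. By Bernstein's inequality for sums, we may therefore add to $\Omega$ the bounds
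\begin{equation}\label{eq:noise}
\Big|\sum_l\bA_{jl}c_{jl}\Big|\lesssim\rho^{1/2},\qquad\Big|\sum_lo_{jl}c_{jl}\Big|\lesssim\rho^{3/2}\qquad\text{for all }j .
\end{equation}
In particular, $\|\xi\|+|\Pi|\lesssim1$ on $\Omega$.

\begin{lemma}\label{lem:stein}
For $s\in\{q,\xi\}$, let $Y_s=\xi^\top Rs-\Pi\,(q^\top Rs+\iota_s)$, where $\iota_q=0$ and $\iota_\xi=1$. Then
\[
\E\big[\one\{|M|\ge2\}\,|Y_s|^2\big]\le n^{-c}\,\E\|Rq\|^2+n^{-5}.
\]
\end{lemma}

\begin{proof}
Put $y=Rs$ and $\Psi=[|M|-1]\,\overline{Y_s}$. By \eqref{eq:add},
\begin{equation}\label{eq:ibp}
\E\,\Psi\,\xi^\top y=\E\sum_{j\in S}\sum_lo_{jl}c_{jl}\,\Psi^+y_j^+ .
\end{equation}
Work on $\Omega$, and fix $j\in S$ and a nonneighbor $l$. A superscript $\circ$ denotes a quantity computed with resolvent $R^\circ$ and with $d_j$ increased by one, but with $\bA$ unchanged. Such quantities do not depend on $l$. Set
\begin{gather*}
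t_l=|(Rq)_l|+|(R\xi)_l|,\qquad\tau_j=t_j+\sqrt\rho,\\
\theta_{jl}=n^{-1/2}+t_l+|R_{jl}|+|R_{ll}|+\rho\|Re_l\|+\one\{|d_l-m|\le3N+1\}.
\end{gather*}
We claim that
\begin{equation}\label{eq:expand}
\big|\Psi^+y_j^+-\Psi^\circ y_j^\circ-\Psi g_j(y_l+\iota_sc_{jl})\big|\lesssim\theta_{jl}(\tau_j+t_l).
\end{equation}

By \eqref{eq:noise}, $\xi^\circ-\xi$ is a multiple of $e_j$ of size $\lesssim\sqrt\rho$. Also $\xi^+-\xi^\circ=c_{jl}e_j+\gamma e_l$, where $|\gamma|\lesssim\sqrt\rho$, and $\gamma=0$ unless $|d_l-m|\le3N+1$. With $P=(e_j-e_l)(e_j-e_l)^\top$,
\[
y^+-y=R^+(s^+-s-Py)=R(s^+-s-Py^+).
\]
The first expression gives $\|y^+-y\|\lesssim\tau_j+t_l$. The second then gives $|y_l^+-y_l|\lesssim\theta_{jl}(\tau_j+t_l)$, and hence $|y_l^+|\lesssim\theta_{jl}$. Replacing $P$ by $e_je_j^\top$ gives $|y_j^\circ|\lesssim\tau_j$ and $|y_l^\circ|\lesssim\theta_{jl}$. The $j$th coordinate of $y^+=R^\circ(s^+-Vy^+)$ reads
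\[
y_j^+=y_j^\circ+g_j(y_l^++\iota_sc_{jl})+R^\circ_{jl}(\iota_s\gamma+y_j^+-y_l^+).
\]
Therefore
\begin{equation}\label{eq:y}
|y_j^+-y_j^\circ-g_j(y_l+\iota_sc_{jl})|\lesssim\theta_{jl}(\tau_j+t_l).
\end{equation}

In the relevant range, $\Psi$ is an $n^{o(1)}$-Lipschitz function of $\Pi$ and the forms $s_1^\top Rs_2$ with $s_1,s_2\in\{q,\xi\}$, and $|\Psi|\lesssim1$. Writing $y_{(i)}=Rs_i$,
\[
(s_1^\top Rs_2)^+-(s_1^\top Rs_2)^\circ=(s_1^+-s_1^\circ)^\top y_{(2)}^++(y_{(1)}^\circ)^\top(s_2^+-s_2^\circ)-(y_{(1)}^\circ)^\top Vy_{(2)}^+ .
\]
Each term is $\lesssim\theta_{jl}$, and so is $|\Pi^+-\Pi^\circ|$ by \eqref{eq:circ}. Hence $|\Psi^+-\Psi^\circ|\lesssim\theta_{jl}$. The same identity with $e_je_j^\top$ in place of $V$, together with $|\Pi^\circ-\Pi|\le C\rho$, gives $|\Psi^\circ-\Psi|\lesssim\tau_j$. These bounds and \eqref{eq:y} prove \eqref{eq:expand}.

We now sum the errors. By \eqref{eq:trace}, $|S|\lesssim1/\rho$ and Cauchy--Schwarz,
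\[
\sum_lt_l^2\lesssim1,\qquad\sum_{j\in S}\tau_j\lesssim\rho^{-1/2},\qquad\sum_l\theta_{jl}\lesssim\sqrt n+\rho^{-1},\qquad\sum_l\theta_{jl}^2\lesssim\rho^{-1}.
\]
Since $|o_{jl}c_{jl}|\le C\rho/\sqrt n$, the errors in \eqref{eq:expand} contribute $\lesssim\sqrt\rho+\Delta^{-1/2}$ to the sum in \eqref{eq:ibp}. The terms $\Psi^\circ y_j^\circ$ do not depend on $l$, so by \eqref{eq:noise} they contribute $\lesssim\rho$. In the remaining terms we replace $o_{jl}$ by $p_{jl}$. This costs $\lesssim\sqrt\rho$, because $\sum_l(o_{jl}-p_{jl})^2\lesssim\rho^2\Delta$. By \eqref{eq:coef}, those terms then sum to $\Psi\,\Pi\,(q^\top y+\iota_s)$.

Finally, $|M|$, $|M^\circ|$ and $|M^+|$ are at most $C\|Rq\|$. All terms therefore vanish unless $\|Rq\|\ge1/C$. We obtain
\[
\E\,[|M|-1]\,|Y_s|^2=\E\Psi Y_s\le n^{-c}\,\mathbb P(\|Rq\|\ge1/C)+n^{-5},
\]
and Markov's inequality for probabilities finishes the proof.
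\end{proof}

Fix $C_2$, and take $\eta$ from Lemma~\ref{lem:dos}. The integral of $\|Rq\|^2$ over $E\in\mathbb R$ is at most $4/\eta$. Integrate Lemmas~\ref{lem:dos} and~\ref{lem:stein} over the allowed values of $E$. Outside a set of expected Lebesgue measure $o(1)$, every such $E$ with $|M|\ge2$ satisfies
\[
\im\Pi\ge wC_2\eta,\qquad\xi^\top Rq=\Pi M+O(n^{-c}),\qquad\xi^\top R\xi=\Pi+\Pi^2M+O(n^{-c}).
\]
At such an $E$, put $\mu=\Pi+1/M$ and $\xi'=\xi-\mu q$. The imaginary part of a resolvent is positive semidefinite, so
\[
0\le\im(\xi'^{\,*}R\xi')=\im\big(\Pi+M(\Pi-\mu)(\Pi-\bar\mu)\big)+o(1)=\frac{\im M}{|M|^2}-\im\Pi+o(1).
\]
Thus $\eta|M|\le2/(wC_2)$. This also holds when $|M|<2$, since $\eta\le1/C_2$.

Suppose that an eigenvector in the theorem has $(v^\top q)^2>4/(wC_2)$. Then $\eta\im M>2/(wC_2)$ for all $E$ within $\eta$ of its eigenvalue. The exceptional set then has measure at least $2\eta$, which has probability $o(1)$. Since $C_2$ is arbitrary, the theorem follows. \qed

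\subsection{Proof of Proposition~\ref{prop:repair}}

Let $0=\nu_1\le\dots\le\nu_n$ be the eigenvalues of $\mathcal N_n$. After projecting $\bD^{1/2}X$ orthogonally to $\bD^{1/2}\one$, the ratio $h(X)$ is a Rayleigh quotient of $\mathcal N_n$. So it lies in $[\nu_2,\nu_n]$. By \eqref{eq:norm}, $\|\mathcal N_n-\mathcal N_W\|\le C\eps_n$, which proves the first claim.

For the stated generator, the analogue of \eqref{eq:hn} is $\sum_{k\ge2}f(\nu_k)^2\nu_k/\sum_{k\ge2}f(\nu_k)^2$. The operator $1-\mathcal N_W$ is Hilbert--Schmidt. By Weyl's inequality, the numbers $1-\nu_k$ match its eigenvalues to within $C\eps_n$, with both lists padded by zeros. Fix an integer $r>2/\beta$, so that $n\eps_n^r\to0$. For every polynomial $P$ divisible by $(1-x)^r$, the sum $\sum_{k\ge2}P(\nu_k)$ then converges to $\sum_\nu P(\nu)$, taken over the nonzero eigenvalues of $\mathcal N_W$.

If $h_*<1$, take $P=(1-x)^r(3-x)^s$. If $h_*>1$, take $P=(1-x)^rx^s$. As $s\to\infty$, the $P^2$-weighted mean of these eigenvalues tends to $\nu_-$ or $\nu_+$, respectively. Fix $s$ so that $h_*$ lies between this mean and $1$. The filter $f_n=P+t/\sqrt n$ gives the limit
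\[
\frac{t^2+\sum_\nu\nu P(\nu)^2}{t^2+\sum_\nu P(\nu)^2},
\]
which equals $h_*$ for a suitable $t$. For $h_*=1$, take $f_n=1$. \qed

\end{document}
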